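# No-Regret Forecasting with Egalitarian Committees: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su (2021) states a non-asymptotic regret bound for the hedge egalitarian committees algorithm (HECA). We show that this theorem is false for the algorithm as printed: on bounded data, with committees formed exactly as prescribed, the average regret need not vanish. After one line of the algorithm is corrected, the bound holds in all three of its cases with the original constants. Our proof needs only the concavity of a bell curve near its peak and a one-line induction. The same argument gives average regret of order $1/T$ under a simpler learning rate.

*Keywords*: Forecast Combination, Hedge Algorithm, No-Regret Forecasting, Exp-Concavity, Delayed Feedback

*JEL Classification*: C22, C52, C53

## 1 Introduction

Users of survey forecasts seldom know how those forecasts were produced, so guarantees that hold for every data sequence are attractive. Su (2021) offers such a guarantee for a two-stage procedure. Committees of experts are formed by ridge regression toward equal weights, in the manner of Diebold and Shin (2019). Their forecasts are then pooled by a version of the hedge algorithm of Freund and Schapire (1997). Su's main result, Theorem 1, bounds the average regret of this procedure by a multiple of $\sqrt{\log M/T}$, for $M$ committees and $T$ rounds.

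Our aim was a simpler proof of that theorem. **For the algorithm as printed, no proof exists, because the theorem is false.** So is its companion, Su's Theorem 2. HECA attaches to each loss the learning rate of the round in which it occurred, and so overweights the distant past. Orabona and Pál (2018) showed that mirror descent with decreasing rates can suffer linear regret for this reason, and our example follows their two-regime pattern. It needs one more ingredient, because committee losses cannot be chosen freely: they must come out of the rolling ridge regression.

The remedy is standard. One applies the current learning rate to all past losses; see Cesa-Bianchi and Lugosi (2006, Section 2.3) and Fang et al. (2022). With this change we prove Su's bounds at full strength, for every horizon and with no assumption on the data. We also prove a weaker bound that is valid for the printed algorithm.

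The shortest arguments we know for rules of the corrected type are the following two. Chernov and Zhdanov (2010) maintain an exponential invariant by means of Hoeffding's lemma, convexity of the loss, and concavity of powers. Korotin, V'yugin and Burnaev (2025) treat squared losses of unknown range. They project each outcome onto an auxiliary convex set, invoke exp-concavity, and cite a lemma on varying learning rates. Su's own argument uses a Bregman proximal inequality and Pinsker's inequality.

We keep the invariant of Chernov and Zhdanov but need neither Hoeffding's lemma, nor a projection, nor a divergence. One application of Jensen's inequality shows that a round with largest loss $a$ and learning rate $\theta$ costs at most $(a-1/(2\theta))_+$. The case of zero cost is the classical exp-concavity of squared loss (Kivinen and Warmuth, 1999), and extending it to every $\theta$ takes one more inequality. This extension is our simplification. It yields both the $T^{-1/2}$ and the $T^{-1}$ rates, although, unlike Hoeffding's lemma, it is specific to squared loss. The treatment of delay by interleaved subsequences is already in HECA and goes back to Weinberger and Ordentlich (2002).

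We write $x_+=\max\{x,0\}$, $\mathbb N$ for the positive integers, and $\triangle^M$ for the probability simplex. Section 2 describes the algorithms and states the results. Section 3 gives a numerical example, and Section 4 concludes. All proofs are in the appendix and rely on no cited result.

## 2 Forecasting with Egalitarian Committees

In round $t$, experts report forecasts $f_t\in\mathbb R^M$ of a target $y_t$. Outcomes are observed with lag $l\in\{1,2\}$. We assume $M\ge2$, since the regret is zero when $M=1$.

### 2.1 Egalitarian Committees

Fix window lengths $r,r_\lambda\in\mathbb N$ and a finite grid $\Lambda\subset(0,\infty)$. For $c=1,\dots,M$, let $\hat\beta_{t,c}(\lambda)$ minimize

$$
\sum_{s=l}^{l+r-1}\big(y_{t-s}-f_{t-s}^\top b\big)^2+\lambda\,\big\|b-c^{-1}\mathbf 1\big\|_2^2 \tag{1}
$$

over those $b\in\triangle^M$ with exactly $c$ nonzero entries. The penalty $\hat\lambda_{t,c}\in\Lambda$ minimizes the validation loss

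$$
\sum_{s=l}^{l+r_\lambda-1}\big(y_{t-s}-f_{t-s}^\top\hat\beta_{t-s,c}(\lambda)\big)^2 .
$$

Committee $c$ announces $\hat y_{t,c}=f_t^\top\hat\beta_{t,c}(\hat\lambda_{t,c})$ and incurs the loss $\ell_{t,c}=(y_t-\hat y_{t,c})^2$.

The decision maker chooses $\pi_t\in\triangle^M$ and incurs $\hat\ell_t=(y_t-\sum_c\pi_{t,c}\hat y_{t,c})^2$. The average regret is

$$
R_T=\frac1T\sum_{t=1}^T\hat\ell_t-\min_c\frac1T\sum_{t=1}^T\ell_{t,c}.
$$

Put $\bar\ell_t=\max_c\ell_{t,c}$ and $\bar B_T=\max_{t\le T}\bar\ell_t$. Since $\hat\ell_t\le\bar\ell_t$, we always have $R_T\le\bar B_T$.

The decision maker starts from a guess $B_1>0$ of the largest loss and updates it by $B_{t+1}=\max\{B_t,\bar\ell_t\}$. We set $B_0=B_1$, and note that $B_{T+1}=\max\{B_1,\bar B_T\}$.

### 2.2 The Algorithm as Printed

Let $S_t=\{t,t-l,t-2l,\dots\}\cap\mathbb N$, which is empty for $t\le0$. Unrolling the recursion in Su's Algorithm 1 ($l=2$) and Algorithm 2 ($l=1$) gives

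$$
\pi_{t,c}\propto\exp\Big\{-\sum_{s\in S_{t-l}}\eta_s\ell_{s,c}\Big\},
\qquad \eta_s=\frac1{B_s}\sqrt{\frac{2l\log M}{s}}. \tag{2}
$$

Su's Theorem 1 ($l=2$) and Theorem 2 ($l=1$) assert that, for all $T$,

$$
R_T\le C\,\bar B_T\sqrt{\frac{l\log M}{2T}},\qquad
C=\begin{cases}
1+2\gamma_{\rm u}, & \text{if } \bar B_T=\gamma_{\rm u}B_1 \text{ with } \gamma_{\rm u}>1,\\
3\gamma_{\rm o}, & \text{if } B_1=\gamma_{\rm o}\bar B_T \text{ with } \gamma_{\rm o}>1,\\
3, & \text{otherwise.}
\end{cases} \tag{3}
$$

The next proposition refutes this assertion for every choice of tuning parameters.

**Proposition 1.** *Let $M=2$, and fix any $l\in\{1,2\}$, $r$, $r_\lambda$, $\Lambda$ and $B_1$. Put $\kappa=\sqrt{\min\Lambda/(8r)}$ and $\rho=\min\{1,\kappa^2/B_1\}$. Let $y_t=0$ for all $t$, and let the weights follow (2).*

*(i) Let $n\ge64$. Take $f_t=(0,4\kappa)^\top$ for $t\le n$, including the presample, and $f_t=(\kappa,-\kappa)^\top$ for $t>n$. Then $\bar B_{3n}=\kappa^2$ and*

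$$
R_{3n}\ge\kappa^2\Big(\frac13-\frac83\,e^{-\rho(\sqrt n/4-2)}-\frac{r+1}{3n}\Big).
$$

*(ii) There is a single infinite sequence $\{f_t\}$, taking only these two values, for which $\limsup_{T\to\infty}R_T\ge\kappa^2/4$.*

In part (i), the constant $C$ does not depend on $n$. Taking $B_1$ below, above, or equal to $\kappa^2$ therefore contradicts each case of (3) for large $n$. Part (ii) shows that the no-regret property itself fails.

The error in Su's proof lies in the step

$$
\sum_{t=1}^T\frac{D(\pi\|\pi_t)-D(\pi\|\pi_{t+2})}{\eta_t}
\le\frac1{\eta_T}\sum_{t=1}^T\big[D(\pi\|\pi_t)-D(\pi\|\pi_{t+2})\big],
$$

where $D$ is the Kullback–Leibler divergence. Replacing $1/\eta_t$ by the larger $1/\eta_T$ is justified for nonnegative differences. These differences are negative whenever the weights move away from the comparator $\pi$. In Proposition 1(i), that happens throughout the first $n$ rounds.

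### 2.3 The Corrected Algorithm

We keep the committees, the lag, and the estimates $B_t$, and move the learning rate outside the sum:

$$
\pi_{t,c}\propto\exp\Big\{-\theta_t\sum_{s\in S_{t-l}}\ell_{s,c}\Big\}. \tag{4}
$$

The rate $\theta_t$ may use $B_{t-l+1}$, which is the latest estimate available in round $t$. The choice below is Su's formula for $\eta_t$ evaluated at that estimate.

**Theorem 1.** *Let the weights follow (4) with $\theta_t=B_{t-l+1}^{-1}\sqrt{2l\log M/t}$. For every data sequence and every $T\in\mathbb N$,*

$$
R_T\le\Big(B_{T+1}+\frac{2\bar B_T^2}{B_1}\Big)\sqrt{\frac{l\log M}{2T}}.
$$

*Moreover, (3) holds in all three cases.*

If the factor $\sqrt{\log M/t}$ is dropped from the learning rate, the guarantee improves.

**Theorem 2.** *Let the weights follow (4) with $\theta_t=1/(2B_{t-l+1})$. For every data sequence and every $T\in\mathbb N$,*

$$
R_T\le\frac lT\big(2B_{T+1}\log M+B_{T+1}-B_1\big)
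\qquad\text{and}\qquad
R_T\le3\sqrt{\bar B_TB_{T+1}}\,\sqrt{\frac{l\log M}{2T}}.
$$

The second inequality also implies (3). It removes $\gamma_{\rm u}$ altogether and replaces $\gamma_{\rm o}$ by its square root. For $l=1$, a bound of the same order as the first inequality is due to Korotin, V'yugin and Burnaev (2025). They too pay for unexpectedly large losses with a telescoping sum, as does Cutkosky (2019).

For the printed algorithm, the usual summation by parts gives a bound that depends on how far the weight of the best committee has fallen.

**Proposition 2.** *Let the weights follow (2). Let $c$ be a committee with the smallest total loss over rounds $1,\dots,T$, and define $\nu$ by $\min_{t\le T}\pi_{t,c}=M^{-\nu}$. Then*

$$
R_T\le\Big(\nu B_{T+1}+\frac{2\bar B_T^2}{B_1}\Big)\sqrt{\frac{l\log M}{2T}}.
$$

Thus (3) does hold for the printed algorithm along any path on which the best committee's weight never falls below $1/M$.

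## 3 A Numerical Example

Take the tuning parameters of Su's empirical study: $r=16$, $r_\lambda=1$ and $\Lambda=\{0.01,0.02,\dots,2\}$. Use the data of Proposition 1(i) with $n=400$ and $B_1=\kappa^2$. At $T=1200$ and $l=2$, we obtain the following bounds.

| | $R_T/\bar B_T$ |
|---|---|
| Asserted by (3) | at most $0.073$ |
| Printed algorithm (Proposition 1) | at least $0.186$ |
| Corrected algorithm (Theorem 1) | at most $0.073$ |
| Corrected algorithm (Theorem 2) | at most $0.003$ |

The counterexample does not affect the losses that Su reports for the euro area, which were computed directly. Indeed, because $R_T\le\bar B_T$ and $C\ge3$, every weighting scheme satisfies (3) when $T\le\frac92\,l\log M$. With $M=21$ and $l=2$, this covers $T\le27$, and Su evaluates Algorithm 1 over 16 quarters. What fails is the guarantee at long horizons.

## 4 Conclusion

The regret bound claimed for HECA is false as stated. It becomes true, with the same constants, once all past losses are weighted by the current learning rate. The proof for the corrected rule is elementary, and it shows that a simpler learning rate gives a better long-run guarantee. We have not re-estimated the corrected rules on the survey data.

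## Appendix A Technical Proofs

### A.1 Proof of Proposition 1

Let $\lambda_0=\min\Lambda=8r\kappa^2$. Call a round *type I* if $f_t=(0,4\kappa)^\top$ and *type II* if $f_t=(\kappa,-\kappa)^\top$.

**Committee losses in part (i).** Committee 1 consists of one expert, and the penalty in (1) is the same for both candidates. For $t\le n$, it selects the first expert and has loss $0$. For $t>n$, it has loss $\kappa^2$ whichever expert it selects.

Committee 2 uses $b=(1-w,w)^\top$ with $0<w<1$. If the window contains $j$ rounds of type I, then (1) equals

$$
16j\kappa^2w^2+\big[(r-j)\kappa^2+\lambda/2\big](1-2w)^2 .
$$

Its unique minimizer is

$$
w=\Big(2+\frac{16j\kappa^2}{2(r-j)\kappa^2+\lambda}\Big)^{-1}\in\Big[\frac14,\frac12\Big].
$$

For $t\le n$ we have $j=r$, so $w=\lambda/(2\lambda+2\lambda_0)$. The validation loss $r_\lambda(4\kappa w)^2$ is strictly increasing in $\lambda$. Hence $\lambda_0$ is selected, $w=1/4$, and the forecast is $\kappa$.

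For $t>n$, the forecast is $\kappa(1-2w)\in[0,\kappa]$. It is zero for $t\ge n+r+l$, because then $j=0$. In summary:

| | $t\le n$ | $n<t<n+r+l$ | $t\ge n+r+l$ |
|---|---|---|---|
| $\ell_{t,1}$ | $0$ | $\kappa^2$ | $\kappa^2$ |
| $\ell_{t,2}$ | $\kappa^2$ | at most $\kappa^2$ | $0$ |

In particular, $\bar B_{3n}=\kappa^2$, and committee 2 has total loss at most $(n+r+1)\kappa^2$.

**Weights in part (i).** Let $a=\rho\sqrt{2l\log2}$. Since $B_s=\max\{B_1,\kappa^2\}$ for $s\ge2$, we have $\eta_s\kappa^2=a/\sqrt s$ for $s\ge2$, and $\eta_1\kappa^2\ge a$.

Fix $t$ with $n<t\le3n$. The intervals $[s,s+l]$ with $s\in S_{t-l}$ and $s\le n$ cover $[2,n]$. The intervals $[s-l,s]$ with $s\in S_{t-l}$ and $s>n$ lie in $[n-1,3n]$ and do not overlap. Therefore

$$
\begin{aligned}
\log\frac{\pi_{t,1}}{\pi_{t,2}}
&=\sum_{s\in S_{t-l}}\eta_s(\ell_{s,2}-\ell_{s,1})
\ge\frac al\Big(\int_2^n\frac{du}{\sqrt u}-\int_{n-1}^{3n}\frac{du}{\sqrt u}\Big)\\
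&=\frac{2a}l\big(\sqrt n+\sqrt{n-1}-\sqrt{3n}-\sqrt2\big)
\ge\rho\Big(\frac{\sqrt n}4-2\Big)\equiv g\ge0 .
\end{aligned}
$$

The last line uses $\sqrt{n-1}\ge\sqrt n-\frac12$, $2-\sqrt3>\frac14$, $2a/l\ge\rho$, and $n\ge64$.

It follows that $\pi_{t,2}\le\min\{\frac12,e^{-g}\}$. The combined forecast has absolute value at least $\kappa(\pi_{t,1}-\pi_{t,2})$, so

$$
\hat\ell_t\ge\kappa^2(1-2\pi_{t,2})^2\ge\kappa^2(1-4e^{-g}).
$$

Summing over the last $2n$ rounds and subtracting the total loss of committee 2 proves (i).

**Part (ii).** Take any initial segment of $n_0$ rounds of the two types. Continue with type I through round $n$ and with type II through round $3n$. No loss exceeds $16\kappa^2$.

Let $n_1=n_0+r+r_\lambda+2l$ and $n>n_1$. From round $n_1$ on, neither estimation nor validation uses the initial segment, so the table above applies. After round $n_1$, the estimate $B_t$ is constant and at most $\max\{B_1,16\kappa^2\}$. The first $n_1$ rounds alter the log odds and the total losses by amounts bounded independently of $n$.

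The calculation in (i) thus shows that $\pi_{t,2}\to0$ uniformly over $n<t\le3n$ as $n\to\infty$. Hence $R_{3n}\ge\kappa^2/4$ for some $n>n_1$. Take these $3n$ rounds as a new initial segment and repeat indefinitely. ∎

### A.2 Proof of Theorem 1

Steps 1 and 2 apply to any positive nonincreasing sequence $\{\theta_t\}$. Put $\delta_t=(\bar\ell_t-1/(2\theta_t))_+$.

**Step 1: one round.** Define $\alpha\le\theta_t$ by $1/(2\alpha)=\max\{\bar\ell_t,\,1/(2\theta_t)\}$, so that $(\theta_t-\alpha)\bar\ell_t=\theta_t\delta_t$. The function $e^{-\alpha x^2}$ is concave on the interval $x^2\le1/(2\alpha)$, which contains every forecast error $y_t-\hat y_{t,c}$. By Jensen's inequality and $\hat\ell_t\le\bar\ell_t$,

$$
\sum_c\pi_{t,c}\,e^{-\theta_t\ell_{t,c}}
\le\sum_c\pi_{t,c}\,e^{-\alpha\ell_{t,c}}
\le e^{-\alpha\hat\ell_t}
\le e^{-\theta_t(\hat\ell_t-\delta_t)}. \tag{A.1}
$$

**Step 2: induction.** Let

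$$
z_{t,c}=\sum_{s\in S_t}(\hat\ell_s-\delta_s-\ell_{s,c}),\qquad F_t(\theta)=\sum_ce^{\theta z_{t,c}} .
$$

Then $F_t\equiv M$ for $t\le0$, and (4) says that $\pi_{t,c}=e^{\theta_tz_{t-l,c}}/F_{t-l}(\theta_t)$.

We claim that $F_t\le M$ on $[0,\theta_t]$ for every $t\ge1$. As $F_t$ is convex and $F_t(0)=M$, only the right endpoint needs checking. By (A.1), the induction hypothesis, and the monotonicity of the rates,

$$
F_t(\theta_t)=F_{t-l}(\theta_t)\sum_c\pi_{t,c}\,e^{\theta_t(\hat\ell_t-\delta_t-\ell_{t,c})}\le F_{t-l}(\theta_t)\le M .
$$

Hence $z_{t,c}\le(\log M)/\theta_T$ for all $t\le T$ and all $c$. The $l$ sets $S_{T-l+1},\dots,S_T$ partition $\{1,\dots,T\}$, so

$$
TR_T\le\frac{l\log M}{\theta_T}+\sum_{t=1}^T\delta_t. \tag{A.2}
$$

**Step 3: substitution.** The inequality $(\theta_t\bar\ell_t-1)^2\ge0$ gives $\delta_t\le\theta_t\bar B_T^2/2$ for $t\le T$. Insert the rates of the theorem into (A.2), and use $B_1\le B_{t-l+1}\le B_{T+1}$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. This yields

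$$
TR_T\le\Big(B_{T+1}+\frac{2\bar B_T^2}{B_1}\Big)\sqrt{\frac{lT\log M}2}.
$$

If $\bar B_T>0$, the factor in parentheses equals $(1+2\gamma_{\rm u})\bar B_T$, $(\gamma_{\rm o}+2/\gamma_{\rm o})\bar B_T$, or $3\bar B_T$ in the three cases of (3). Each is at most $C\bar B_T$. If $\bar B_T=0$, then $R_T=0$. ∎

### A.3 Proof of Theorem 2

Here $\delta_t=(\bar\ell_t-B_{t-l+1})_+\le B_{t+1}-B_{t-l+1}$. The sum telescopes to at most $l(B_{T+1}-B_1)$, and (A.2) gives the first inequality.

Since $\log M\ge\log2>\frac25$, we have $2\log M+1\le\frac92\log M$. Thus $R_T\le9lB_{T+1}\log M/(2T)$. The geometric mean of this bound and the bound $R_T\le\bar B_T$ is the second inequality. ∎

### A.4 Proof of Proposition 2

Inequality (A.1) holds for any weights and any positive rate, so we may use it with $\theta_t=\eta_t$. By (2),

$$
\pi_{t+l,c}=\frac{\pi_{t,c}\,e^{-\eta_t\ell_{t,c}}}{\sum_m\pi_{t,m}\,e^{-\eta_t\ell_{t,m}}}
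\ge\pi_{t,c}\,e^{\eta_t(\hat\ell_t-\delta_t-\ell_{t,c})}.
$$

Put $u_t=-\log\pi_{t,c}$, which is nonnegative and is at most $\nu\log M$ for $t\le T$. Read $1/\eta_t$ as zero for $t\le0$. Because $1/\eta_t$ is nondecreasing,

$$
TR_T-\sum_{t=1}^T\delta_t
\le\sum_{t=1}^T\frac{u_t-u_{t+l}}{\eta_t}
\le\sum_{t=1}^Tu_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-l}}\Big)
\le\frac{\nu\,l\log M}{\eta_T}.
$$

The substitution in Step 3, with $B_1\le B_t\le B_{T+1}$, completes the proof. ∎
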